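# A Short Proof of the Price of Truthfulness for Pay-Per-Click Auctions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Devanur and Kakade proved that a truthful pay-per-click auction that has to learn its click-through rates loses $\Omega(T^{2/3})$ revenue over $T$ rounds, compared with a Vickrey auction that knows them. We give a short proof of the strongest form of their theorem, in which bids are submitted once, charges may be deferred to the end, and truthfulness may fail with constant probability. We show that if the regret is small, then one advertiser's payment is an accurate estimate of the other's click-through rate, computed from few samples. The inequality of arithmetic and geometric means rules out such an estimate. The proof also removes the assumption of scale invariance, whose necessity Devanur and Kakade left open.

**Keywords:** Pay-per-click auctions, truthfulness, multi-armed bandits, regret lower bounds.

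## 1. INTRODUCTION

In a pay-per-click auction, an impression is worth the advertiser's value for a click times the click-through rate (CTR) of the ad. The auctioneer must elicit the first number through bids and learn the second by displaying the ad. Learning alone costs about $\sqrt T$ over $T$ rounds. Devanur and Kakade [4] showed that a truthful auction loses revenue of order $T^{2/3}$, and they named the gap the price of truthfulness. This paper gives a simpler proof of their lower bound.

### 1.1 Summary

Take two bidders, with CTRs $1$ and $\rho$. The proof has three steps.

1. When the bidders tie in value per impression, any utility left to them is regret. Integrating along the line of ties shows that the regret bounds the number of misallocated impressions, integrated over a rectangle of bids.
2. If there is little misallocation, then at bids where bidder 1 is well ahead, ad 2 is seldom shown and bidder 1 pays nearly the Vickrey price. That price is a known multiple of $\rho$.
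3. A few impressions of ad 2 cannot determine $\rho$ so accurately.

Each step is one short lemma. The only other ingredient is Myerson's payment formula, whose proof we include.

### 1.2 Related Work

The closest work is Section 6 of [4], which contains the only earlier proof of the full theorem that we know. We take three ideas from it: using tied instances with $\rho_1=1$, bounding regret by the integrals in Myerson's formula, and examining the auction at a higher bid of bidder 1, where monotonicity limits the impressions of ad 2.

The proof in [4] then builds and prunes a decision tree. It shows that the leaves admit a suitable labelling by a case analysis over pairs of click sequences, and it finishes with a binomial tail estimate. Reading the payment as an estimate of $\rho$ removes the tree, the pruning, the labelling and the cases. Exchanging two integrals replaces every use of scale invariance. Comparing three CTRs rather than two removes the tail estimate. This last comparison is a form of the classical Hellinger affinity argument (see [8, Chapter 2]).

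Babaioff, Sharma and Slivkins [2] independently proved a $T^{2/3}$ lower bound for welfare. They first characterize the auctions that are truthful for every click sequence, and then use relative entropy. They also remove scale invariance when the cap on bids is sufficiently large. Their bounds do not cover auctions that are truthful only with high probability.

Kandasamy et al. [6] derive a $T^{2/3}$ bound from the difficulty of estimating prices, a point of view that we share. In their model the regret includes both the seller's loss and the buyers' loss, so it penalizes price errors in both directions. Revenue regret does not penalize overcharging, and here the accuracy of the price must be deduced from truthfulness. Indeed, Feng, Liaw and Zhou [5] obtain revenue regret $\tilde O(\sqrt T)$ when bidders are myopic.

## 2. THE MODEL

We use the model of [4]. There are $n$ bidders and $T$ rounds. A *click sequence* $C=(c_i^t)\in\{0,1\}^{n\times T}$ records whether ad $i$ would be clicked in round $t$. Its entries are independent, and $c_i^t$ has mean $\rho_i$. In each round the auction shows one ad and observes the click outcome of that ad only. Allocations and payments are functions of the bids and the outcomes observed so far. Randomized auctions are treated in Section 6.

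In the *static bid model*, each bidder submits one bid $b_i$ at the start and may be charged at the end. For a bid vector $b$, let $x_i(b)$, $y_i(b)$ and $p_i(b)$ be bidder $i$'s total impressions, clicks and payment. All three also depend on $C$. A bidder with value $v_i$ per click has utility $v_iy_i(b)-p_i(b)$. In the *per-round model*, values and bids $b_i^t$ may vary with $t$, and each click is charged when it occurs.

The auction is *truthful for* $C$ if, with $C$ fixed, bidding one's value maximizes utility for every bidder, every value and all bids of the others. Let $G$ be the set of such $C$. The auction is *always truthful* if $G$ contains every click sequence. It is *truthful with error probability* $\epsilon$ if $\mathbb P(G)\ge 1-\epsilon$ for all CTRs.

The benchmark and the regret are

$$OPT=\sum_{t=1}^T \operatorname{smax}_i\,\rho_i b_i^t,\qquad \text{T-Regret}=OPT-\mathbb E\Big[\sum_i p_i\ \Big|\ G\Big],$$

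where $\operatorname{smax}$ denotes the second largest value, and $b_i^t=b_i$ for static bids.

### 2.1 Technical Assumptions

As in [4], every impression is allocated, and for $C\in G$ a bidder who bids zero pays zero. The second convention is built into the pricing rule of [4, Theorem 5].

The lower bounds in [4] also assume *scale invariance*: multiplying all bids by a positive constant leaves the allocation unchanged. We need only that the allocation is a measurable function of the bids. This excludes no auction covered by [4]. We use measurability only for two bidders and for those $C\in G$ in which ad 1 is always clicked. For such $C$, scale invariance and Lemma 3 below make $x_1=T-x_2$ a monotone function of $b_1/b_2$, which is measurable.

## 3. MAIN RESULTS

For completeness, we first state the upper bound of [4], with a slightly smaller logarithmic factor.

**THEOREM 1.** *Let $b_{\max}=\max_{i,t}b_i^t$. In either model, there is an always truthful auction with*

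$$\text{T-Regret}=O\big(b_{\max}\,n^{1/3}T^{2/3}\log^{1/3}(2n)\big).$$

The main result is the lower bound. We have not optimized its constants.

**THEOREM 2.** *Consider any two-bidder auction in the static bid model that is truthful with error probability $1/3$. There are CTRs and bids in $[0,1]$ for which*

$$\text{T-Regret}>\frac{T^{2/3}}{24000}-2\sqrt T=\Omega(T^{2/3}).$$

This is Theorem 4 of [4], with an explicit error probability and without scale invariance. It also implies their Theorem 3, for the per-round model, without their non-degeneracy assumption. The reason is that a truthful per-round auction restricted to constant bids is a truthful static auction.

## 4. UPPER BOUND ANALYSIS

We use the explore-then-exploit auction of [4], with empirical means in place of upper confidence bounds. First show each ad $k$ times for free, and let $w_i$ be its empirical CTR. In each later round, show the ad $j$ that maximizes $w_jb_j^t$, breaking ties by index. Charge $\pi=(\operatorname{smax}_i w_ib_i^t)/w_j$ for a click, or $\pi=0$ if $w_j=0$.

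**PROOF OF THEOREM 1.** The weights $w_i$ do not depend on the bids. Each later round is therefore a separate weighted second-price auction, and the whole auction is always truthful.

Let $\Delta=\max_i|w_i-\rho_i|$. Since $\pi\le b_{\max}$, the expected revenue of a later round, given the weights, is

$$\rho_j\pi\ \ge\ \operatorname{smax}_i w_ib_i^t-\Delta b_{\max}\ \ge\ \operatorname{smax}_i\rho_ib_i^t-2\Delta b_{\max}.$$

Thus T-Regret $\le b_{\max}\min\{T,\ nk+2T\,\mathbb E\Delta\}$. The standard maximal form of Hoeffding's bound gives $\mathbb E\Delta\le\sqrt{\log(2n)/(2k)}$ [3, Chapter 2]. Take $k=\lceil (T/n)^{2/3}\log^{1/3}(2n)\rceil$. □

## 5. LOWER BOUND

Fix an auction as in Theorem 2. Throughout this section the CTRs are $\rho_1=1$ and $\rho_2=\rho\in[1/3,2/3]$, and we write $\mathbb P_\rho$ and $\mathbb E_\rho$ accordingly. We consider only click sequences in which ad 1 is always clicked, so

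$$y_1=x_1=T-x_2 .$$

### 5.1 Constraints from Truthful Pricing

**LEMMA 3 (Myerson [7]).** *If $C\in G$, then $y_i$ is nondecreasing in $b_i$, and*

$$p_i(b)=b_i\,y_i(b)-\int_0^{b_i}y_i(z,b_{-i})\,dz .$$

**PROOF.** Fix the other bid and put $u(z)=zy_i(z)-p_i(z)$. For $z<z'$, truthfulness at these two values gives

$$(z'-z)\,y_i(z)\le u(z')-u(z)\le (z'-z)\,y_i(z').$$

Hence $y_i$ is nondecreasing. Summing over finer and finer partitions of $[0,b_i]$ and using $u(0)=0$ gives $u(b_i)=\int_0^{b_i}y_i(z)\,dz$. □

At bids $(z,s)$, the Vickrey auction shows ad 1 if $z>\rho s$ and ad 2 if $z<\rho s$. For $s\in[0,1]$, we count the impressions given to the wrong bidder and integrate over $z\in[0,\rho]$:

$$L_\rho(s)=\int_0^{\rho s}x_1(z,s)\,dz+\int_{\rho s}^{\rho}x_2(z,s)\,dz .$$

**LEMMA 4.** *If the T-Regret under CTRs $(1,\rho)$ is at most $R$ for all bids in $[0,1]$, then*

$$\int_0^1\mathbb E_\rho[L_\rho(s)\mid G]\,ds\le R+2\sqrt T .$$

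**PROOF.** At any fixed bids, $y_2-\rho x_2=\sum_t \mathbf 1\{\text{ad 2 is shown in round }t\}\,(c_2^t-\rho)$. The terms are martingale differences with variance at most $1/4$, so $\mathbb E_\rho|y_2-\rho x_2|\le\sqrt T/2$. Since $\mathbb P_\rho(G)\ge 2/3$,

$$\mathbb E_\rho\big[\,|y_2-\rho x_2|\ \big|\ G\big]\le\sqrt T. \tag{1}$$

Take the tied bids $b=(\rho s,s)$, for which $OPT=\rho sT$. On $G$, Lemma 3 gives

$$p_1(b)+p_2(b)=\rho s\,x_1(b)+s\,y_2(b)-\int_0^{\rho s}x_1(z,s)\,dz-\int_0^s y_2(\rho s,w)\,dw .$$

Replace $y_2$ by $\rho x_2$ in both places. By (1), this changes the conditional expectation by at most $2\sqrt T$. The first two terms now add up to $OPT$, so

$$\mathbb E_\rho\Big[\int_0^{\rho s}x_1(z,s)\,dz+\int_0^s \rho\,x_2(\rho s,w)\,dw\ \Big|\ G\Big]\le R+2\sqrt T .$$

Integrate over $s\in[0,1]$. In the second term, exchange the integrals and substitute $z=\rho s$:

$$\int_0^1\!\!\int_0^s\rho\,x_2(\rho s,w)\,dw\,ds=\int_0^1\!\!\int_{\rho w}^{\rho}x_2(z,w)\,dz\,dw .$$

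The two terms together are now $\int_0^1L_\rho(s)\,ds$. □

### 5.2 The Payment as an Estimate

We now run the auction at bids $(1/3,s)$, which do not involve $\rho$.

**LEMMA 5.** *Let $C\in G$ and $0<s\le 1/4$. Put $N=x_2(1/3,s)$ and $p=p_1(1/3,s)$. Then*

$$N\le 6L_\rho(s)\qquad\text{and}\qquad |p-\rho sT|\le L_\rho(s).$$

**PROOF.** Note that $\rho s\le 1/6$ and $1/3\le\rho$. Let

$$A=\int_0^{\rho s}x_1(z,s)\,dz,\qquad B=\int_{\rho s}^{1/3}x_2(z,s)\,dz,$$

so that $A+B\le L_\rho(s)$. By Lemma 3, $x_2(z,s)=T-y_1(z,s)$ is nonincreasing in $z$. Hence $B\ge N/6$, which proves the first claim. The same lemma gives

$$p=\frac{T-N}{3}-A-\Big[\Big(\frac13-\rho s\Big)T-B\Big]=\rho sT-A+B-\frac N3 .$$

Since $0\le N/3\le 2B$, we have $|B-N/3|\le B$, and so $|p-\rho sT|\le A+B$. □

The last lemma limits what the auction can learn from few impressions. A *history* is the list of ads shown in the $T$ rounds, together with their click outcomes.

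**LEMMA 6.** *Fix the bids and $0<\delta\le 1/6$. If $F$ is a set of histories, each showing ad 2 at most $M$ times, then*

$$\frac{\mathbb P_{1/2+\delta}(F)+\mathbb P_{1/2-\delta}(F)}{2}\ \ge\ (1-4\delta^2M)\,\mathbb P_{1/2}(F).$$

**PROOF.** Let $h\in F$ be a possible history in which ad 2 is shown $N$ times and clicked $k$ times. It occurs exactly when $C$ agrees with those $N$ outcomes, so $\mathbb P_\rho(h)=\rho^k(1-\rho)^{N-k}$. By the inequality of arithmetic and geometric means,

$$\frac{\mathbb P_{1/2+\delta}(h)+\mathbb P_{1/2-\delta}(h)}{2}\ \ge\ \Big(\frac14-\delta^2\Big)^{N/2}=(1-4\delta^2)^{N/2}\,\mathbb P_{1/2}(h).$$

Use $(1-4\delta^2)^{N/2}\ge(1-4\delta^2)^N\ge 1-4\delta^2M$ and sum over $h$. □

**PROOF OF THEOREM 2.** Put $\delta=T^{-1/3}/6$ and $m=T^{2/3}/100$, and let $\rho$ range over $\{1/2-\delta,\ 1/2,\ 1/2+\delta\}$. If the theorem fails, Lemma 4 applies with $R+2\sqrt T=m/240$. Summing over the three values of $\rho$ gives

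$$\int_0^1\sum_\rho\mathbb E_\rho[L_\rho(s)\mid G]\,ds\le \frac m{80}.$$

The integrand is nonnegative, so it is at most $m/10$ at some $s\in[1/8,1/4]$. Fix this $s$, and run the auction at bids $(1/3,s)$.

For each of the three values of $\rho$, Markov's inequality shows that $C\in G$ and $L_\rho(s)\le m$ both hold with probability at least $\frac23\cdot\frac9{10}=\frac35$. By Lemma 5,

$$\mathbb P_\rho\big(N\le T^{2/3}\ \text{ and }\ |p-\rho sT|\le m\big)\ge\frac35. \tag{2}$$

Both $N$ and $p$ are determined by the history, so the three events in (2) are sets of histories. They are disjoint, because $\delta sT\ge T^{2/3}/48>2m$. Let $F$ be the one for $\rho=1/2$. Then $\mathbb P_{1/2}(F)\ge 3/5$ and $\mathbb P_{1/2\pm\delta}(F)\le 2/5$. Lemma 6 with $M=T^{2/3}$ gives

$$\frac25\ \ge\ \frac89\cdot\frac35=\frac8{15},$$

a contradiction. □

## 6. EXTENSIONS AND OPEN PROBLEMS

Devanur and Kakade note that their bound extends to randomized auctions, and the same is true of Theorem 2. Let the auction depend measurably on the bids and on a random seed independent of the clicks. Let $G$ be the set of pairs (seed, $C$) such that the auction with that seed is truthful for $C$, and assume $\mathbb P(G)\ge 2/3$. Lemmas 3 and 5 hold for each pair in $G$. Lemma 6 and the bound $\mathbb E_\rho|y_2-\rho x_2|\le\sqrt T/2$ hold for each seed, and hence on average. The rest of the proof is unchanged.

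Two questions from [4] lie beyond this argument. The first is whether the factor $n^{1/3}$ in the revenue regret is necessary. Our proof relies on the identity $x_1+x_2=T$ and so treats only two bidders. The second is what revenue can be achieved with truthfulness in expectation. For welfare, truthfulness in expectation over the seed already permits regret $\tilde O(\sqrt T)$ [1]. Under that notion Myerson's formula fixes only the mean payment, whereas Lemma 5 needs it for the payment actually charged.
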